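\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.}~}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Equilibria for Recursive Games with Signals on Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Sorin \cite{LS} proved that a zero-sum recursive game with finitely many states and compact action sets has a uniform value, whatever the players observe of each other's actions. We study the non-zero-sum case, with observed states, continuous transitions and finitely many private signals on actions. A two-player game has a uniform correlated equilibrium payoff if the payoffs of one player have a constant sign, or if a positively weighted sum of the two payoffs is nonnegative. The correlation device sees only the states, and gives each player a private random deadline. Both the device and the restriction to two players are needed. When actions are not observed and $\eps$ is small, there is a two-player game with compact action sets and positive absorbing payoffs that has no Nash $\eps$-equilibrium, even with public randomization, and a three-player game with two actions per player that has no correlated $\eps$-equilibrium.
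\end{abstract}

\noindent\textbf{Keywords}. Recursive games, imperfect monitoring, correlated equilibrium.

\section{Introduction}

Recursive games go back to Everett \cite{Everett}. We consider a game $\Gamma=\langle N,K,(A^i),g,q\rangle$ with a finite set $N$ of players and a finite set $K$ of states. Player $i$ has a compact metric action set $A^i$, and $A=\prod_iA^i$. The transition $q:K\times A\to\Delta(K)$ is jointly continuous. The states outside a set $K^0\subseteq K$ are absorbing, and the payoff function $g:K\to\RR^N$ vanishes on $K^0$. At stage $t\geq1$, in state $k_t$, the players receive $g(k_t)$ and simultaneously choose an action profile $a_t$. The next state has law $q(k_t,a_t)$.

A \textit{signalling structure} consists of finite sets $S^i$ and a continuous map from $K\times A$ to $\Delta(K\times\prod_iS^i)$ whose marginal on $K$ is $q$. It is used to draw, together with the next state, one private signal for each player. A player knows the states visited, his own signals and his own actions. There is \textit{no monitoring} when each $S^i$ is a singleton. In all cases the payoffs of all players are public, since they depend only on the state.

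A \textit{device} (cf.\ Forges \cite{Forges}) sends each player a private message, from a standard Borel set, before he acts at stage $t$. The law of the messages depends on the earlier messages and on $k_1,\dots,k_t$. Thus the device sees the states, but neither the actions nor the signals. It is \textit{public} if all players always receive the same message. Given a device, an initial state and a strategy profile $\sigma$, put
$$\gamma_n(\sigma)=\EE_\sigma\Big[\frac1n\sum_{t=1}^ng(k_t)\Big],\qquad \gamma(\sigma)=\lim_{n\to\infty}\gamma_n(\sigma).$$
The limit is the expected absorbing payoff, where a play that is never absorbed counts as zero.

\begin{definition}\label{def:eq}
Fix the initial state. A vector $w\in\RR^N$ is a uniform correlated equilibrium payoff if for every $\eps>0$ there are a device, a profile $\sigma$ and an integer $n_0$ such that, for every $n\geq n_0$, every player $i$ and every strategy $\tau^i$,
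$$\gamma^i_n(\tau^i,\sigma^{-i})-\eps\ \leq\ w^i\ \leq\ \gamma_n^i(\sigma)+\eps.$$
It is a uniform equilibrium payoff if no device is needed.

Given a device, $\sigma$ is an $\eps$-equilibrium if $\gamma^i(\tau^i,\sigma^{-i})\leq\gamma^i(\sigma)+\eps$ for all $i$ and $\tau^i$.
\end{definition}

\noindent\textit{Remark}. The profile in the first part of the definition is a $2\eps$-equilibrium. We prove existence for the uniform notion and nonexistence for the weaker one.
\medskip

For finite stochastic games in which actions are observed, existence is known in great generality. Vieille \cite{Vieille} obtained uniform equilibrium payoffs for two players, through a reduction to recursive games where one player has positive absorbing payoffs. Solan and Vieille \cite{SV} obtained uniform correlated equilibrium payoffs for any number of players, with a device that does not observe the play. Absorbing games have uniform equilibrium payoffs by Solan \cite{Solan} for three players and by Cardozo \cite{Cardozo} in general, and the preprint \cite{Blackwell} announces Nash $\eps$-equilibria for multiplayer games with history-dependent payoffs.

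Much less is known when actions are hidden. Flesch, Thuijsman and Vrieze \cite{FTV96} proved that a two-player recursive game with one nonabsorbing state and finite action sets has stationary $\eps$-equilibria, and these need no monitoring. In \cite{FTV03} they gave a three-player stochastic game, with observed states and payoffs, that has no Nash $\eps$-equilibrium; for two players their counterexamples also hide the opponent's payoffs. Renault and Ziliotto \cite{RZ} gave a two-player counterexample that is robust to correlation, in which the state is hidden.

For zero-sum recursive games, Li and Sorin \cite{LS} observed that monitoring plays no role, because the uniform value can be guaranteed with stationary strategies. We ask how much of this survives in the non-zero-sum case. Our proof uses their theorem and Everett's description of the value, which we now recall.

For each player $i$, consider the zero-sum game with payoff $g^i$ in which the other players act as a single minimizer. Its operator is
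$$\Phi^i(u)(k)=\max_{x\in\Delta(A^i)}\ \min_{y\in\Delta(A^{-i})}\EE^k_{x,y}\big[u(k')\big],\qquad u\in\RR^K,$$
where $k'$ is the next state, and where max and min commute. Let $\xi^i$ be the set of vectors $u$, equal to $g^i$ outside $K^0$, such that $\Phi^i(u)\geq u$, with strict inequality at each $k\in K^0$ where $u(k)>0$.

\begin{theorem}[Everett \cite{Everett}, Li and Sorin \cite{LS}]\label{thm:zs}
There is $v^i\in\RR^K$ such that:\\
i) $\Phi^i(v^i)=v^i$, and $v^i$ belongs to the closure of $\xi^i$;\\
ii) for every initial state $k$ and every $\eps>0$, player $i$ and the minimizer have stationary strategies that guarantee, respectively, $\gamma_n^i\geq v^i(k)-\eps$ and $\gamma_n^i\leq v^i(k)+\eps$ for all $n$ beyond a threshold that does not depend on the opponent's strategy.
\end{theorem}

Being stationary, these strategies keep their guarantees under every signalling structure and every device. One of our examples also uses the following fact.

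\begin{theorem}[Benyamini and Sternfeld \cite{BS}]\label{thm:BS}
In an infinite-dimensional normed space, there is a Lipschitz map from the closed unit ball to the unit sphere that is the identity on the sphere.
\end{theorem}

\section{Main results and the proofs}

\begin{theorem}\label{thm:exist}
Let $\Gamma$ be a two-player recursive game with finitely many states, compact action sets and continuous transitions, with any signalling structure as above. Assume one of the following:\\
a) the payoffs of one player are all nonnegative, or all nonpositive;\\
b) $\alpha^1g^1+\alpha^2g^2\geq0$ on $K$ for some $\alpha^1,\alpha^2>0$.\\
Then every initial state has a uniform correlated equilibrium payoff. Moreover, the device only has to draw two independent uniform integers, tell each player his own, and make at most one public announcement.
\end{theorem}

\begin{theorem}\label{thm:two}
There is a two-player recursive game with no monitoring, one nonabsorbing state, four absorbing states with positive payoffs, action sets $[0,1]$ and continuous transitions, such that for some $\eps>0$ no public device admits an $\eps$-equilibrium. In particular, the game has no Nash $\eps$-equilibrium.
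\end{theorem}

\begin{theorem}\label{thm:three}
There is a three-player recursive game with no monitoring, one nonabsorbing state, four absorbing states and two actions per player, such that no device admits a $10^{-4}$-equilibrium.
\end{theorem}

\noindent\textit{Remark}. Condition $b)$ covers zero-sum games. Condition $a)$ covers the class in Vieille's reduction, and all games in which one player wants to reach, or to avoid, a set of absorbing states. In both examples, one player has nonnegative payoffs and the sum of all payoffs is nonnegative. So Theorem \ref{thm:exist} extends neither to public devices nor to three players.
\medskip

The construction behind Theorem \ref{thm:exist} works for any number of players.

\begin{proposition}\label{prop:clock}
Let $\Gamma$ be a recursive game with any signalling structure. Suppose that $K$ is partitioned into a set $T$ and possibly empty sets $K_i$, $i\in N$, such that:\\
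i) $T$ contains the absorbing states, and each $k\in T$ has a uniform correlated equilibrium payoff $w(k)$;\\
ii) for every $i$ and $\eps>0$ there is $u^i\in\RR^K$ with $\|u^i-v^i\|_\infty\leq\eps$ and $\Phi^i(u^i)\geq u^i$ on $K\setminus T$, the inequality being strict on $K_i$.\\
Then every state has a uniform correlated equilibrium payoff.
\end{proposition}

By Theorem \ref{thm:zs}, condition $ii)$ holds as soon as $v^i>0$ on $K_i$ for each $i$.

The idea is to run a chess clock. The clock of player $i$ advances in $K_i$, and he is punished if it passes his private deadline. Shortly before the deadline he must switch to a stationary strategy that limits the further time spent in $K_i$. Anything he could gain by not switching is available to him when his deadline is one step later, so these gains telescope.

\begin{proof}
Normalize $|g^i|\leq1$ and fix $\eps\in(0,1/2]$. By Theorem \ref{thm:zs} $ii)$, $w^i\geq v^i$ on $T$. Take $u^i$ as in $ii)$, and let $x^i(k)$ be optimal for player $i$ in $\Phi^i(u^i)(k)$. There is $\beta>0$ such that
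\begin{equation}\label{eq:sub}
\EE^k_{x^i(k),a^{-i}}\big[u^i(k')\big]\geq u^i(k)+\beta\,\mathbf 1_{K_i}(k)\qquad\text{for all } i,\ k\notin T,\ a^{-i}\in A^{-i}.
\end{equation}
Choose integers $M\geq1/\eps$ and $L\geq3/(\beta\eps)$.

\medskip\noindent\underline{Step 1. The first phase.} The device draws $(m^i)_{i\in N}$ independently and uniformly in $\{1,\dots,M\}$, and tells $m^i$ to player $i$. Let $c^i_t$ be the number of stages $s<t$ with $k_s\in K_i$. Let $\theta$ be the first stage $t$ such that $k_t\in T$, or $c^i_t=(m^i+1)L$ for some $i$. Exactly one clock advances at each stage before $\theta$. Hence $\theta\leq H:=|N|(M+1)L+1$, and if $k_\theta\notin T$ then exactly one player has reached his bound. In that case the device publicly announces an \textit{alarm} against him. Define
$$F^i=\begin{cases}w^i(k_\theta)&\text{if }k_\theta\in T,\\ v^i(k_\theta)&\text{if there is an alarm against } i,\\ 1&\text{if there is an alarm against another player.}\end{cases}$$
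Note that $-1\leq v^i(k_\theta)\leq F^i\leq1$.

An \textit{$m$-plan} of player $i$ assigns an action to each history of states and own signals at a stage $t\leq H$ with $c^i_t<mL$. At stages with $c^i_t\geq mL$ it plays $x^i(k_t)$. The set of $m$-plans is a finite power of $A^i$, hence compact metric.

Consider the game whose players are the pairs $(i,m)$, $m\leq M$, in which $(i,m)$ chooses the $m$-plan to be used when $m^i=m$, and receives $\EE[F^i\mid m^i=m]$. Its payoffs are continuous, so it has an equilibrium in mixed strategies (Glicksberg \cite{Glicksberg}). The profile $\sigma$ follows this equilibrium before stage $\theta$. Let $U^i_m$ be the equilibrium payoff of $(i,m)$, and let $U^i=\frac1M\sum_mU^i_m=\EE_\sigma[F^i]$.

\medskip\noindent\underline{Step 2. Alarms are rare.} Let $\theta_i$ be the minimum of $\theta$ and the first stage with $c^i_t=m^iL$. Between $\theta_i$ and $\theta$ player $i$ uses $x^i$, so (\ref{eq:sub}) gives
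$$\beta\,\EE_\sigma\big[c^i_\theta-c^i_{\theta_i}\big]\leq\EE_\sigma\big[u^i(k_\theta)-u^i(k_{\theta_i})\big]\leq3.$$
An alarm against $i$ requires $c^i_\theta-c^i_{\theta_i}=L$. Its probability is therefore at most $3/(\beta L)\leq\eps$.

\medskip\noindent\underline{Step 3. The gains telescope.} Let $V^i_m$ be the supremum of $\EE[F^i\mid m^i=m]$ over all strategies of player $i$, against $\sigma^{-i}$. We claim that
\begin{equation}\label{eq:tel}
V^i_m\leq U^i_{m+1}+2\eps\qquad\text{for }m<M.
\end{equation}
When $m^i=m$, we have $c^i_t<(m+1)L$ at all stages $t<\theta$. So, once his private randomization is fixed, any strategy of player $i$ agrees before $\theta$ with an $(m+1)$-plan. Compare the use of such a plan when $m^i=m$ and when $m^i=m+1$.

The numbers and plans of the other players are independent of $m^i$. The two plays can thus be coupled so that they coincide until the first phase of the first play ends. If it ends without an alarm against $i$, both first phases end together, with the same $F^i$. If it ends with an alarm against $i$ in state $k$, the first play yields $v^i(k)$. In the second play, player $i$ uses $x^i$ from then on, so $u^i(k_t)$ is a submartingale until the end of the first phase. Since $F^i\geq u^i(k_\theta)-\eps$, the second play yields in conditional expectation at least $u^i(k)-\eps\geq v^i(k)-2\eps$. No $(m+1)$-plan gives $(i,m+1)$ more than $U^i_{m+1}$, which proves (\ref{eq:tel}).

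Summing over $m$, for every strategy $\tau^i$ we obtain
\begin{equation}\label{eq:dev}
\EE_{\tau^i,\sigma^{-i}}[F^i]\leq\frac1M\sum_{m=1}^MV^i_m\leq U^i+2\eps+\frac{V^i_M-U^i_1}{M}\leq U^i+4\eps.
\end{equation}

\noindent\underline{Step 4. The second phase.} If $k_\theta\in T$, the device and the players start afresh with a device and a profile that support $w(k_\theta)$ up to $\eps$, as in Definition \ref{def:eq}. After an alarm against $j$, the other players use the stationary strategy of Theorem \ref{thm:zs} that holds $j$ to $v^j(k_\theta)+\eps$. If there are several of them, the device draws their actions and recommends them privately.

Let $n$ be large, with $H/n\leq\eps$. Conditionally on the first phase, the expected average payoff of player $i$ over the stages $\theta,\dots,n$ is at most $F^i+\eps$, whatever he does. Under $\sigma$ it is at least $F^i-\eps$ if there was no alarm, and at least $F^i-2$ otherwise. By Step 2 and (\ref{eq:dev}),
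$$\gamma^i_n(\tau^i,\sigma^{-i})\leq U^i+6\eps,\qquad\gamma^i_n(\sigma)\geq U^i-2(|N|+1)\eps.$$
Every accumulation point of $U$, as $\eps\to0$, is a uniform correlated equilibrium payoff.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Normalize $|g^i|\leq1$. Let $T$ be the set of states that have a uniform equilibrium payoff, with no device. It contains the absorbing states. With this $T$ and two players, the device of Proposition \ref{prop:clock} has the announced form.

\medskip\noindent\underline{Case 1. Condition $b)$ holds.} Let $k$ be a state with $v^1(k)\leq0$ and $v^2(k)\leq0$. Let each player use a stationary strategy that holds the other to at most $\eps$ in all long games from $k$. For this profile $\sigma$ and $\{i,j\}=\{1,2\}$,
$$\alpha^i\gamma_n^i(\sigma)\geq-\alpha^j\gamma^j_n(\sigma)\geq-\alpha^j\eps.$$
Thus $(0,0)$ is a uniform equilibrium payoff, and $k\in T$. So $K\setminus T$ can be split into $K_1$ and $K_2$ with $v^i>0$ on $K_i$, and Proposition \ref{prop:clock} applies.

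\medskip\noindent\underline{Case 2. $g^1\geq0$.} Add $\delta>0$ to $g^1$ at every absorbing state. The new game satisfies $b)$ with weights $(1,\delta)$, and each $\gamma_n^i$ changes by at most $\delta$. Apply Case 1 and take an accumulation point of the resulting payoffs as $\delta\to0$.

\medskip\noindent\underline{Case 3. $g^1\leq0$.} We apply Proposition \ref{prop:clock} with $K_1=\emptyset$, $u^1=v^1$ and $K_2=K\setminus T$. Write $v=v^2$ and $\Phi=\Phi^2$. For $\lambda\in(0,1)$, let $u_\lambda$ be the unique solution of
$$u_\lambda=v\ \text{ on }T,\qquad u_\lambda=(1-\lambda)\Phi(u_\lambda)-2\lambda\ \text{ on }K\setminus T.$$
By monotonicity, $-2\leq u_\lambda\leq v$. Let $\underline v$ be the limit of $u_\lambda$ along some sequence $\lambda\to0$. Then $\Phi(\underline v)=\underline v$ on $K\setminus T$. It is enough to prove that $\underline v=v$. Indeed, far enough along the sequence we then have $\Phi(u_\lambda)-u_\lambda=\lambda(\Phi(u_\lambda)+2)>0$ on $K\setminus T$, which is condition $ii)$.

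Suppose that $d=\max_K(v-\underline v)>0$, and let $C'\subseteq K\setminus T$ be the set of maximizers. For $k\in C'$, let $x(k)$ be optimal for player 1 (the minimizer) in $\Phi(\underline v)(k)$, and let $y(k)$ be optimal for player 2 in $\Phi(v)(k)$. For every mixed action $y'$ of player 2,
\begin{equation}\label{eq:trap}
\EE^k_{x(k),y'}[v(k')]\leq\EE^k_{x(k),y'}[\underline v(k')]+d\leq\underline v(k)+d=v(k).
\end{equation}
For $y'=y(k)$ the left side is at least $v(k)$. So under $(x,y)$ the state stays in $C'$ and $v(k_t)$ is a martingale. Hence the set $C$ of minimizers of $v$ on $C'$ is also closed under $(x,y)$.

We claim that $v\leq0$ on $C$. Otherwise $v>0$ on $C'$. Choose $u\in\xi^2$ so close to $v$ that $u>0$ on $C'$ and that $u-\underline v$ attains its maximum at some $k\in C'$. Then $\Phi(u)(k)\leq\Phi(\underline v)(k)+u(k)-\underline v(k)=u(k)$, which contradicts $u\in\xi^2$.

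Now start in $C$ and play $(x,y)$. If the state leaves $C$ for a state $k'$, player 1 holds player 2 to $v(k')+\eps$. The payoff is $(0,0)$, and player 1 cannot get more. Since $v$ is a nonpositive constant on $C$, (\ref{eq:trap}) gives $\EE^k_{x(k),y'}[v(k')\mathbf 1_{k'\notin C}]\leq0$ for all $k\in C$ and all $y'$. Sum over the possible exit stages: any strategy of player 2 yields $\gamma_n^2\leq\eps+2n_0/n$, where $n_0$ is the threshold of the punishments. Thus $C\subseteq T$, a contradiction.
\end{proof}

We turn to the game of Theorem \ref{thm:two}. Player 1 alone decides when the game ends, and he is rewarded for forecasting the action of player 2. Player 2 wants to play an image of this forecast under a map that has no approximate fixed point.

Let $B$ be the closed unit ball of $\ell^2$, let $R$ be a map as in Theorem \ref{thm:BS}, with Lipschitz constant $\kappa$, and let $\Psi=-R$. Since $R(\Psi(z))=-R(z)$, we have
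\begin{equation}\label{eq:nofix}
\|\Psi(z)\|=1\quad\text{and}\quad\|z-\Psi(z)\|\geq2/\kappa\qquad\text{for all }z\in B.
\end{equation}
Let $B_1=\{0\}$, and let $B_{m+1}$ be the closed convex hull of $B_m\cup\Psi(B_m)$. These are increasing, convex, norm compact subsets of $B$.

The set $A^1$ is the one-point compactification of the disjoint union of the $B_m$. Its elements are the pairs $(m,z)$ with $z\in B_m$, and a point $\infty$. The set $A^2$ is $B$ with the weak topology. Both are compact and metrizable. When the players choose $a\in A^1$ and $y\in B$, the game is absorbed with probability $p(a)$, where $p(m,z)=2^{-m}$ and $p(\infty)=0$. The four absorbing states have the payoffs $\{1,5\}^2$. Upon absorption, the two coordinates are drawn independently, with means
\begin{align*}
f(z,y)&=4+2\langle z,y\rangle-\|z\|^2=4+\|y\|^2-\|z-y\|^2,\\
h(z,y)&=4+\langle\Psi(z),y\rangle.
\end{align*}
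Both functions take values in $[1,5]$, are affine in $y$, and are jointly continuous on each $B_m\times A^2$. Since $p$ tends to zero at $\infty$, the transition is jointly continuous. We also write $f(a,y)$ and $h(a,y)$ for $a=(m,z)$; their values at $\infty$ are irrelevant.

For $x\in\Delta(A^1)$, $y\in B$ and $r\in\RR$, define
\begin{align*}
\pi&=\int p\,dx, & \ell^1&=D-\int p(a)\big(f(a,y)-r\big)\,x(da),\\
D&=\max_{a\in A^1}p(a)\big(f(a,y)-r\big), & \ell^2&=\max_{y'\in B}\int p(a)\big(h(a,y')-h(a,y)\big)\,x(da).
\end{align*}
All four are nonnegative. If $r$ is the continuation value of player 1, then $D$ is what one more stage is worth to him, and $\ell^1,\ell^2$ are the one-stage losses of the two players.

\begin{lemma}\label{lem:local}
There is $\eta>0$ such that $D+\ell^1+\ell^2\geq\eta\pi$ for all $x$, $y$ and $r$.
\end{lemma}

\begin{proof}
Let $\delta\in(0,1)$ and suppose that $D+\ell^1+\ell^2<\delta^2\pi$. Then $0<\pi\leq1/2$. Let $(m,z)$ have law $p\,dx/\pi$, and let $m^*\geq1$ be the largest integer with $2^{-m^*}\geq\delta\pi$. Then $\PP(m>m^*)\leq\delta$. Put $z^\circ=z\mathbf 1_{m\leq m^*}$ and $\bar z=\EE[z^\circ]\in B_{m^*}$.

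For every $z'\in B_{m^*+1}$ we have $f(z',y)-r\leq2^{m^*+1}D\leq2\delta$. Also $\EE[f(z,y)]-r=(D-\ell^1)/\pi\geq-\delta$. Since $f\leq f(0,y)+1$,
$$\EE[f(z,y)]\leq\EE[f(z^\circ,y)]+\delta=f(\bar z,y)-\EE\|z^\circ-\bar z\|^2+\delta.$$
These three inequalities give
\begin{equation}\label{eq:var}
\|\bar z-y\|^2+\EE\|z^\circ-\bar z\|^2\leq\|z'-y\|^2+4\delta\qquad\text{for all }z'\in B_{m^*+1}.
\end{equation}
With $z'=\bar z$ we get $\EE\|z-\bar z\|\leq\delta+2\sqrt\delta\leq3\sqrt\delta$, and so $\|\EE[\Psi(z)]-\Psi(\bar z)\|\leq3\kappa\sqrt\delta$.

Taking $y'=\Psi(\bar z)$ in $\ell^2$ gives $\langle\EE[\Psi(z)],\Psi(\bar z)-y\rangle\leq\delta^2$. As $\|y\|\leq1=\|\Psi(\bar z)\|$,
$$\|\Psi(\bar z)-y\|^2\leq2\langle\Psi(\bar z),\Psi(\bar z)-y\rangle\leq2\delta^2+12\kappa\sqrt\delta=:e(\delta).$$
Now (\ref{eq:var}) with $z'=\Psi(\bar z)$ gives $\|\bar z-y\|^2\leq e(\delta)+4\delta$. Hence $\|\bar z-\Psi(\bar z)\|\leq2\sqrt{e(\delta)+4\delta}$. This contradicts (\ref{eq:nofix}) when $\delta$ is small in terms of $\kappa$. Take $\eta=\delta^2$ for such a $\delta$.
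\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Fix a public device and an $\eps$-equilibrium $\sigma$ of the game above, with $0<\eps<1$. Run the device as if absorption never occurred, and let $\F_t$ be generated by its messages up to stage $t$. Given $\F_t$ and survival to stage $t$, the two private histories are independent, because survival depends only on the actions of player 1. Under this conditioning, let $x_t$ be the law of the action of player 1, and let $y_t\in B$ be the mean of the action of player 2. Put $\pi_t=\int p\,dx_t$ and $\rho_t=\prod_{s<t}(1-\pi_s)$, and let $\rho_\infty=\lim_t\rho_t$. Then
$$\gamma^1(\sigma)=\EE\sum_t\rho_t\int p(a)f(a,y_t)\,x_t(da),$$
and the same formula with $h$ gives $\gamma^2(\sigma)$. A deviation of player 1 does not change $(y_t)$, and a deviation of player 2 does not change $(x_t)$.

Let $V_t$ be the best-reply value of player 1 from stage $t$ on, given $\F_t$ and survival. It is the increasing limit of the finite-horizon values obtained by backward induction with terminal payoff zero. Repeating the action $(1,0)$ yields 4, so $4\leq V_t\leq5$. Let $r_t=\EE[V_{t+1}\mid\F_t]$, and let $D_t,\ell^1_t,\ell^2_t$ be the quantities above at $(x_t,y_t,r_t)$. The dynamic programming equation reads $V_t=r_t+D_t$, so $\EE\sum_tD_t\leq1$. It also gives
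$$\int p(a)f(a,y_t)\,x_t(da)=V_t-(1-\pi_t)r_t-\ell^1_t.$$
Multiply by $\rho_t$, take expectations and sum:
$$\gamma^1(\sigma)=\EE[V_1]-\lim_t\EE[\rho_tV_t]-\EE\sum_t\rho_t\ell^1_t.$$
Player 1 can approach $\EE[V_1]$, and player 2 can play a maximizer in $\ell^2_t$ at every stage. Therefore
\begin{equation}\label{eq:loss}
4\,\EE[\rho_\infty]+\EE\sum_t\rho_t\ell^1_t\leq\eps,\qquad\EE\sum_t\rho_t\ell^2_t\leq\eps.
\end{equation}

Let $\theta$ be the first stage with $\rho_t<\eps$. By Lemma \ref{lem:local} and (\ref{eq:loss}),
$$\eta\,\EE\sum_{t<\theta}\pi_t\leq\EE\sum_{t<\theta}\big(D_t+\ell^1_t+\ell^2_t\big)\leq3.$$
Again by (\ref{eq:loss}), $\PP(\theta=\infty)\leq1/4$. On $\{\theta<\infty\}$ we have $\sum_{t<\theta}\pi_t\geq\frac12\ln(1/\eps)$, because $1-\pi\geq e^{-2\pi}$ on $[0,1/2]$. Thus $\frac38\eta\ln(1/\eps)\leq3$, that is, $\eps\geq e^{-8/\eta}$.

It remains to replace the action sets by intervals. Each $A^i$ is a continuous image of the Cantor set. Interpolating linearly on the gaps gives a continuous map $\phi^i:[0,1]\to\Delta(A^i)$ whose range contains every Dirac mass. Let the new action $s$ stand for the mixed action $\phi^i(s)$. The new transition is continuous. Every profile of the new game induces a profile of the old one with the same payoffs, and every deviation in the old game can be reproduced in the new one through a Borel section. So the new game has no $\eps$-equilibrium for $\eps<e^{-8/\eta}$ either.
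\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
At each stage, players 1 and 2 either \textit{wait} or \textit{attempt} to end the game, and player 3 \textit{names} one of them. An attempt succeeds with probability $1/10$ if its author is named at that stage, and with probability $1/2$ otherwise. Attempts succeed independently. The game is ended by the first player to succeed, or by player 1 in case of a tie. The absorbing payoffs are
$$\begin{array}{c|cc}
 & \text{he is named} & \text{he is not named}\\ \hline
\text{player 1 ends the game} & (-4,\ 200,\ 1) & (1,\ 200,\ 0)\\
\text{player 2 ends the game} & (200,\ -4,\ 1) & (200,\ 1,\ 0)
\end{array}$$

Fix a device and an $\eps$-equilibrium $\sigma$, with payoff $\gamma$ and $\eps=10^{-4}$. Run the device and the strategies as if absorption never occurred. This gives a random infinite sequence of action profiles, which the play follows until absorption. Since actions are not observed, a deviation changes only the deviator's coordinates in this sequence. Let $\nu^i\leq\infty$ be the number of attempts of player $i$ in the sequence, and put
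$$\nu=\nu^1+\nu^2,\qquad b=\PP(\nu^1\geq1,\ \nu^2\geq1),\qquad r=\EE\big[(9/10)^\nu\big].$$

\noindent\underline{Step 1. Player 1 or 2 always waits.} Draw the outcome of every attempt in the sequence, including those after absorption. Let $E^i$ be the event that some attempt of player $i$ succeeds. By always waiting, player 1 gets $200\,\PP(E^2)$ and player 2 gets $200\,\PP(E^1)$. Since $\gamma^3$ is the probability that the game is ended by a named player,
$$\gamma^1+\gamma^2\leq200\,\PP(E^1\cup E^2)+1-4\gamma^3.$$
Hence $200\,\PP(E^1\cap E^2)+4\gamma^3\leq1+2\eps$. As $\PP(E^1\cap E^2)\geq b/100$, we get
\begin{equation}\label{eq:wait}
b+2\gamma^3\leq\tfrac12+\eps.
\end{equation}

\noindent\underline{Step 2. Player 3 always names the same player.} If he always names $i$, he gets $1-(9/10)^\nu$ on each sequence where the other player makes no attempt, and at least zero elsewhere. Adding the two deviations gives $2\gamma^3+2\eps\geq1-r-b$. With (\ref{eq:wait}), this yields $r\geq\frac12-3\eps$.

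\medskip\noindent\underline{Step 3. Player 1 or 2 makes one late attempt.} Let $\rho_t$ be the probability of surviving to stage $t$, given the sequence, and let $\rho_\infty$ be its limit. Let player $i\in\{1,2\}$ follow $\sigma^i$ before stage $t$, attempt at stage $t$, and wait afterwards. Consider the sum of the gains from these two unilateral deviations, given the sequence.

If $\nu=\infty$, then $\rho_t\to0$ and the sum tends to zero. If $\nu<\infty$, then for large $t$ the sequence has no attempt from stage $t$ on. Exactly one of the two players is named at stage $t$, so the sum equals $\rho_\infty(\frac12-\frac4{10})$. By dominated convergence, $\EE[\rho_\infty]\leq20\eps$.

Finally $\rho_\infty\geq2^{-\nu}\geq(9/10)^{7\nu}$, so Jensen's inequality gives
$$0.002=20\eps\geq r^7\geq\big(\tfrac12-3\eps\big)^7>0.007,$$
a contradiction.
\end{proof}

\section{Concluding remarks}

\ \ \ \ 1. The proof of Proposition \ref{prop:clock} uses no statistical test. It needs only that each deadline be hidden from the other players, so that their behavior is the same in the two plays compared in Step 3. Theorem \ref{thm:two} shows that public deadlines cannot replace private ones. Horizons that are not commonly known were used by Neyman \cite{Neyman} for a different purpose, to sustain cooperation in finitely repeated games.

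\medskip
2. For any number of players, Proposition \ref{prop:clock} gives a uniform correlated equilibrium payoff whenever $\max_iv^i(k)>0$ at every nonabsorbing state $k$. More generally, it reduces the existence problem to the initial states where all the $v^i$ are nonpositive. Theorem \ref{thm:three} shows that existence can fail at such a state. Its proof is unchanged if the players may also send reports to the device, since a deviator can report as if he had followed $\sigma$.

\medskip
3. In both examples the failure is due to the lack of monitoring. If actions are observed, the three-player game has a uniform equilibrium payoff by Solan \cite{Solan}. The two-player game, with action sets $A^1$ and $B$, then has an exact equilibrium: player 2 plays $0$, and player 1 plays $(1,0)$ until player 2 deviates and $\infty$ afterwards. By \cite{FTV96}, no two-player counterexample can have both finite action sets and a single nonabsorbing state. Thus that theorem, unlike the zero-sum theorem of \cite{LS}, does not extend from finite to compact action sets.

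\medskip
4. We leave two questions open. The first is whether Theorem \ref{thm:exist} holds without conditions $a)$ and $b)$. In the remaining games both players have payoffs of both signs, and some lottery over absorbing states is negative for both. The second is whether every two-player recursive game with finite action sets, several nonabsorbing states and no monitoring has Nash $\eps$-equilibria from every initial state.

\end{document}
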